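# The Optimal Loss of Online Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online hashing updates binary codes from a stream of similar and dissimilar pairs. One hopes that its cumulative loss is small whenever some large-margin hash function fits the whole stream. This work determines how small that loss can be. With $T$ hash models, Hamming radius $\alpha$ and $N$ items, the optimal worst-case loss is $N^{\Theta(1/K)}$, up to factors polynomial in the code length, $\log N$ and the inverse margin. Here $K=T(\alpha+1)$ for linear hash functions and $K=T^2(\alpha+1)$ for arbitrary ones. On unrestricted inputs with margin $\gamma$, polynomial loss becomes possible at $K=\tilde\Theta(\gamma^{-2})$. For a fixed number of linear models and a fixed radius, the optimal number of mistakes is $\exp(\Theta(\gamma^{-2}))$, even when two bits suffice to fit the stream. The results concern deterministic learners, or streams that can inspect the current hash functions, and they place no limit on computation.

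## 1 Introduction

Binary codes make similarity search cheap. Each item is stored under a short code, and a query inspects only the codes within a small Hamming radius of its own, possibly in several tables. When supervision arrives over time, the codes have to be learned while they are in use.

Huang, Yang and Zheng [1] formulated this task with a similarity loss on pairs. They gave a passive-aggressive algorithm (OH) and a multi-model extension (MMOH). Their aim was a constant bound on the cumulative loss when an optimal projection matrix exists. Their analysis leaves two basic questions open.

- First, their bound charges the comparison matrix a prediction loss, which is defined through the codes that the algorithm itself predicts and infers. A matrix with zero similarity loss need not have zero prediction loss. What does the existence of a perfect hash function guarantee?
- Second, their bound for $T$ models is $T$ times the bound for one model, although more models usually did better in their experiments. How much can several models, or a larger lookup radius, help?

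In this paper, we answer both questions. In summary, the contributions are as follows.

1) **The optimal loss in the setting of [1].** For a fixed number of linear models, a fixed radius and long enough codes, the optimal number of mistakes is finite and equals $\exp(\Theta(\gamma^{-2}))$. Hence neither OH nor any other update rule has a bound polynomial in the dimension, the code length and $1/\gamma$.

2) **The value of the radius and of multiple models.** We prove the following upper and lower bounds, stated precisely in Theorem 14.

| Hash functions | Optimal loss on $N$ items | Threshold for polynomial loss on unrestricted inputs |
|---|---|---|
| Linear | $N^{\Theta(1/(T(\alpha+1)))}$ | $T(\alpha+1)=\tilde\Theta(\gamma^{-2})$ |
| Arbitrary | $N^{\Theta(1/(T^2(\alpha+1)))}$ | $T^2(\alpha+1)=\tilde\Theta(\gamma^{-2})$ |

The lower bounds in the second row cover kernel and deep hash functions, and hold when a single linear bit fits the stream. The two rows show that nonlinear models are quadratically more effective than linear ones, even though the target is linear.

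3) **A learner that competes with any large-margin hash function.** Its bound depends on the number of pairs that the comparison function gets wrong, and not on that function's code length.

Sec. 2 reviews related work. Sec. 3 presents the model and the update rule, and Sec. 4 constructs the binary codes. Sec. 5 analyzes linear hash functions, and Sec. 6 treats arbitrary ones. Sec. 7 combines the bounds, and Sec. 8 concludes.

## 2 Related Work

Online hash models have been trained by passive-aggressive steps [1], [2], stochastic gradients [3], [4] and matrix sketching [5]. Weng and Zhu [6] prove a mistake bound when the desired value of each bit is supplied, which makes each bit a classification problem. With pairwise labels, the desired bits are hidden. We know of no earlier characterization of the optimal loss in that case.

A hash index is a restricted kind of predictor, so the problem is related to proper online learning. Our adversary uses Angluin's method of approximate fingerprints [7]. Maass and Turán [8] proved lower bounds for properly learning intersections of halfspaces on a grid. Hanneke, Livni and Moran [9] characterize mistake bounds with restricted predictors through the Littlestone dimension and the dual Helly number, and show that sufficiently large votes are nearly optimal. Our work can be viewed as measuring the Helly-type obstruction for hash indexes. Our update combines multiplicative weights [10] with the branching of learners used by Auer and Long [11].

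The exponent $1/T^2$ has recently appeared for covers of metric spaces by $T$ trees. Topological lower bounds are due to Chen, Tan and Xu [12] and Chen, Huang, Tan and Xu [13]. The matching upper bound is due to Petruschka, Petruschka and Tzalik [14]. At radius zero, the factor $T^2$ in Sec. 6 is the same phenomenon. Lemma 9 uses a single-scale variant of the quadratic saving in [14], and Lemma 12 uses a two-sample argument that also appears in [13]. The new elements of that section are the dependence on the radius, for which collision is no longer transitive, and the realization of the lower bound by one large-margin bit. Sec. 5 shows that linear hash functions cannot obtain the quadratic saving.

## 3 Online Modelling with a Pool of Projections

Throughout, $0<\beta<b<1/2$ are fixed and $0<\gamma\le 1/2$. The letters $C,c$ denote positive constants that depend only on $\beta$ and $b$. Their values may change between occurrences.

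### 3.1 Formulation

Let $\mathbb B$ be the unit ball of $\ell_2$. The learner knows $\gamma$ and a domain $X\subseteq\mathbb B$, which may be a finite database or all of $\mathbb B$.

An *index* consists of $T$ models $h_1,\dots,h_T:X\to\{-1,1\}^r$. It is *linear* if every bit has the form $\operatorname{sgn}(\langle w,x\rangle+w_0)$, with $\operatorname{sgn}(0)=1$. Write $D_H$ for Hamming distance and put
$$D(x,y)=\min_{j\le T}D_H(h_j(x),h_j(y)).$$

In each round the learner chooses an index and then receives an *example* $(x,y,s)$ with $x,y\in X$. The label is $s=1$ for a similar pair and $s=-1$ for a dissimilar pair. For an integer radius $0\le\alpha<\beta r$, the similarity loss is
$$
R=\begin{cases}\max\{0,\;D(x,y)-\alpha\},&s=1,\\ \max\{0,\;\lceil\beta r\rceil-D(x,y)\},&s=-1.\end{cases}
$$
For $T=1$ this is the loss of [1], with the threshold rounded up. For $T>1$ it expresses the requirement of MMOH: one model must accept a similar pair, and every model must reject a dissimilar pair. A round with $R>0$ is a *mistake*. A run with $M$ mistakes has cumulative loss between $M$ and $rM$, so we count mistakes.

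A *comparator* is a list $U=(u_1,\dots,u_{r^*})$ of vectors in $\mathbb B$, of any length. It hashes $x$ to the signs of the numbers $\langle u_k,x\rangle$. It is *correct* on $(x,y,s)$ if both of the following hold:

- $|\langle u_k,x\rangle|\ge\gamma$ and $|\langle u_k,y\rangle|\ge\gamma$ for every $k$;
- the two codes are equal if $s=1$, and differ in at least $br^*$ bits if $s=-1$.

Let $L(U)$ be the number of rounds in which $U$ is not correct. A stream is *realizable* if $L(U)=0$ for some $U$.

We write $M_{\rm lin}(X)$ for the least worst-case number of mistakes, on realizable streams, of a deterministic learner using linear indexes. We write $M_{\rm all}(X)$ for the same quantity with arbitrary indexes.

### 3.2 Update Rule

Say that $w$ *fits* $(x,y,s)$ *with margin* $\theta$ if, for some $\sigma\in\{-1,1\}$,
$$\sigma\langle w,x\rangle\ge\theta\quad\text{and}\quad \sigma s\langle w,y\rangle\ge\theta .$$
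Let $F_\theta(x,y,s)$ be the set of such vectors. Put $\rho=2/\gamma$ and $\varepsilon=(b-\beta)/4$.

The learner keeps a *pool*, which is a finite weighted list of vectors of norm at most $\rho$. Let $\mu$ be the distribution given by the normalized weights. An index is *$\delta$-faithful* to the pool if, for all $x,y\in X$,
$$\mu(F_1(x,y,1))\ge1-\delta\ \Longrightarrow\ D(x,y)\le\alpha,\tag{1}$$
$$\mu(F_1(x,y,-1))\ge\beta+2\varepsilon\ \Longrightarrow\ D(x,y)\ge\beta r.\tag{2}$$

A pairwise label does not reveal which sign of a projection is wrong. The learner therefore keeps every possible correction. The four *children* of $w$ on $(x,y,s)$ are the projections of $w\pm x$ and $w\pm y$ onto the ball of radius $\rho$.

**Algorithm 1.** Start with the zero vector, of weight $1$. In each round, use an index that is $\delta$-faithful to the pool. After a mistake on $(x,y,s)$, update each entry $w$ of weight $a$ as follows.

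| | $w\in F_1(x,y,s)$ | $w\notin F_1(x,y,s)$ |
|---|---|---|
| $s=1$ | keep weight $a$ | set weight to $a/2$; add four children of weight $a/16$ each |
| $s=-1$ | set weight to $(1+\varepsilon)a$ | keep weight $a$; add four children of weight $\varepsilon^2a/4$ each |

## 4 Binary Code Inference from the Pool

Algorithm 1 needs a faithful index, with $\delta$ as large as possible. We first reduce the construction to finitely many points.

**Lemma 1.** *For every pool and every $m\ge1$, there is a list of $m$ pool vectors whose uniform distribution $\nu$ satisfies*
$$\nu(F_{1/2}(x,y,s))\ge\mu(F_1(x,y,s))-16\rho/\sqrt m$$
*for all $x,y\in\mathbb B$ and $s=\pm1$.*

*Proof.* Let $\psi(t)=\min\{1,\max\{0,2t-1\}\}$ and define
$$g_{x,y}(w)=\psi(\min\{\langle w,x\rangle,\langle w,y\rangle\})=\psi\big(\langle w,\tfrac{x+y}2\rangle-|\langle w,\tfrac{x-y}2\rangle|\big).$$
The function $g_{x,sy}+g_{-x,-sy}$ lies between the indicators of $F_1(x,y,s)$ and $F_{1/2}(x,y,s)$.

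Draw $m$ vectors independently from $\mu$. We use the standard contraction and symmetrization inequalities [15, Ch. 26]. The functions $w\mapsto\langle w,z\rangle$, $z\in\mathbb B$, have Rademacher average at most $\rho/\sqrt m$. Contraction, applied to $-|\cdot|$ and then to the $2$-Lipschitz function $\psi$, bounds the average of the class $\{g_{x,y}\}$ by $4\rho/\sqrt m$. Symmetrization gives
$$\mathbb E\sup_{x,y}\big(\mathbb E_\mu g_{x,y}-\mathbb E_\nu g_{x,y}\big)\le8\rho/\sqrt m.$$
Fix a sample for which the supremum is at most this value, and add the bounds for the two terms. ∎

Call a number $N\ge3$ *admissible for $\delta$* if the following holds for every pool. There are a finitely supported distribution $\nu$, a set $Y$ of at most $N$ vectors, and a map $x\mapsto\hat x$ from $X$ to $Y$, such that
$$\nu(F_{1/2}(x,y,s))\ge\mu(F_1(x,y,s))-\delta,\qquad |\langle w,x-\hat x\rangle|<1/4\tag{3}$$
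for all $x,y\in X$, $s=\pm1$ and $w\in\operatorname{supp}\nu$.

**Lemma 2.** *Let $0<\delta\le1$. A number $N\ge3$ is admissible for $\delta$ in each of these cases: (i) $N\ge|X|$; (ii) $X\subseteq\mathbb R^d$ and $N\ge(17/\gamma)^d$; (iii) $N\ge(23\rho/\delta)^{32\rho^2}$.*

*Proof.* For (i), take $\nu=\mu$ and $\hat x=x$. For (ii), take $\nu=\mu$ and let $Y$ be a maximal $1/(4\rho)$-separated subset of $X$. Comparing volumes gives $|Y|\le(1+8\rho)^d$.

For (iii), take $\nu$ from Lemma 1 with $m=\lceil(16\rho/\delta)^2\rceil$. We then use the Perceptron covering argument of Zhang [16]. Start from $\hat x=0$. While some listed $w$ and some sign $\sigma$ satisfy $\sigma\langle w,x-\hat x\rangle\ge1/4$, add $\sigma w/(4\rho^2)$ to $\hat x$. Each step lowers $\|x-\hat x\|^2$ by at least $1/(16\rho^2)$. So there are at most $16\rho^2$ steps, and at most $(2m+1)^{16\rho^2}\le(23\rho/\delta)^{32\rho^2}$ possible results. ∎

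**Lemma 3.** *Let $K=T(\alpha+1)$ and let $N$ be admissible for $\delta$. If*
$$r\ge C\ln N\quad\text{and}\quad\delta\le c\,\frac{\alpha+1}{r}\,N^{-2/K},$$
*then every pool has a $\delta$-faithful linear index.*

*Proof.* We may assume $T\le\lceil\ln N\rceil$, because models can be repeated and $N^{-2/K}\ge e^{-2}$ at that value of $T$. By the choice of $c$, we also have $\delta\le\varepsilon$. Draw all $Tr$ projection vectors independently from $\nu$.

Consider a pair in $Y$ with $\nu(F_{1/4}(\hat x,\hat y,1))\ge1-2\delta$. The probability that every model has more than $\alpha$ vectors outside this set is at most
$$\Big[\tbinom r{\alpha+1}(2\delta)^{\alpha+1}\Big]^T\le\Big(\frac{2e\delta r}{\alpha+1}\Big)^K\le\frac1{4N^2}.$$
Next consider a pair with $\nu(F_{1/4}(\hat x,\hat y,-1))\ge\beta+\varepsilon$. By Hoeffding's inequality, the probability that some model has fewer than $\beta r$ vectors in this set is at most $Te^{-2\varepsilon^2r}\le1/(4N^2)$. Fix a draw that avoids all these events.

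By (3), a vector of $\operatorname{supp}\nu$ that lies in $F_{1/2}(x,y,s)$ also lies in $F_{1/4}(\hat x,\hat y,s)$. A vector of $\operatorname{supp}\nu$ that lies in $F_{1/4}(\hat x,\hat y,s)$ satisfies $\operatorname{sgn}\langle w,x\rangle\operatorname{sgn}\langle w,y\rangle=s$. Together with the first inequality of (3), these facts give (1) and (2). ∎

## 5 Analysis

In this section $K=T(\alpha+1)$.

### 5.1 Upper Bounds for the Similarity Loss

**Lemma 4.** *Suppose Algorithm 1 makes $M_+$ mistakes on similar pairs and $M_-$ on dissimilar pairs. For every comparator $U$,*
$$\frac\delta4M_++\frac{3\varepsilon^2}4M_-\le\rho^2\ln\frac8{\varepsilon^2}+L(U).\tag{4}$$
*In particular, the number of mistakes is at most $C(\gamma^{-2}+L(U))/\delta$.*

*Proof.* By (1), a mistake on a similar pair multiplies the total weight by at most $1-\delta/4$. By (2), a mistake on a dissimilar pair multiplies it by at most
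$$1+\varepsilon(\beta+2\varepsilon)+\varepsilon^2=1+\varepsilon b-\varepsilon^2.$$
The final total weight $W$ therefore satisfies
$$\ln W\le-\delta M_+/4+(\varepsilon b-\varepsilon^2)M_-.\tag{5}$$

By averaging, some vector $u$ of $U$ fits at least $b(M_--L(U))$ of the dissimilar mistakes with margin $\gamma$. We track one pool entry $w$, starting with the initial one.

Suppose that, in a mistake round, $u$ fits the example with margin $\gamma$ while $w$ does not fit it with margin $1$. Then some $z\in\{\pm x,\pm y\}$ has $\langle\rho u,z\rangle\ge2$ and $\langle w,z\rangle<1$. Hence
$$\|w+z-\rho u\|^2\le\|w-\rho u\|^2-1.$$
In this case we move to the child obtained from $w+z$. In all other rounds we stay at the same entry. Projection does not increase the distance to $\rho u$, so there are at most $\rho^2$ moves.

Each move multiplies the tracked weight by at least $\varepsilon^2/4$. A dissimilar mistake that $u$ fits either causes a move or multiplies the weight by $1+\varepsilon$. The weight is halved only in rounds where $U$ is not correct. Thus
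$$\ln W\ge\big(bM_--bL(U)-\rho^2\big)\ln(1+\varepsilon)-\rho^2\ln(4/\varepsilon^2)-L(U)\ln2 .$$
Combine this with (5), using $b\ln(1+\varepsilon)\ge\varepsilon b-\varepsilon^2/4$ and $\ln2+b\ln(1+\varepsilon)\le1$. ∎

**Theorem 5.** *There are deterministic learners using linear indexes whose number of mistakes $M$ obeys the following bounds. Parts (a)–(c) hold for every stream and every comparator $U$.*

*(a) Let $N\ge3$, and suppose that $|X|\le N$, or that $X\subseteq\mathbb R^d$ and $N=(17/\gamma)^d$. If $r\ge C\ln N$, then*
$$M\le C\frac r{\alpha+1}N^{2/K}\big(\gamma^{-2}+L(U)\big).$$

*(b) If $X=\mathbb B$, $r\ge C\gamma^{-2}\ln(1/\gamma)$ and $K\ge C\gamma^{-2}$, then $M\le Cr^3(\gamma^{-2}+L(U))$.*

*(c) If $X=\mathbb B$, $r\ge C\gamma^{-2}$ and $\alpha\ge\beta r/2$, then $M\le C(\gamma^{-2}+L(U))$.*

*(d) If $r\ge C\gamma^{-2}$, then $M_{\rm lin}(\mathbb B)\le\exp(C\gamma^{-2})$ for all $T$ and $\alpha$.*

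*Proof.* Part (a) follows from Lemmas 2–4.

For (b), take $\delta=r^{-3}$. Since $r\ge23\rho$, Lemma 2(iii) shows that $N=r^{128\rho^2}$ is admissible. With large enough constants in the hypotheses, $r/\ln N$ is as large as Lemma 3 requires, and $N^{256/K}\le\sqrt r$. So Lemmas 3 and 4 apply.

For (c), use in every model the $r$ vectors given by Lemma 1 with $m=r$. If $16\rho/\sqrt r\le\min\{\beta/4,2\varepsilon\}$, this index is $(\beta/4)$-faithful. Apply Lemma 4.

For (d), use the same index, which satisfies (2) for every $\alpha$. Define the *generation* of an entry as the number of parent-to-child steps leading to it. Modify the update in two ways: delete an entry instead of halving its weight, and delete entries of generation greater than $\rho^2$.

Deletions only lower the total weight. On a realizable stream, they never remove the entry tracked in Lemma 4. So (4) holds with $\delta=0$ and $L(U)=0$, which gives $M_-\le C\rho^2$.

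Now record the history in a tree whose leaves represent entries. Whenever an entry produces children, expand its leaf into at most five nodes: the children, and the entry itself if it is kept. Along a branch, each expansion either occurs at a new dissimilar mistake or increases the generation. Expanded nodes therefore have depth at most $M_-+\rho^2$.

At a mistake on a similar pair, some bit of the index separates the pair. Its vector belongs to the pool and does not fit, so at least one node is expanded. Hence $M_+\le5^{M_-+\rho^2+1}$. ∎

The order $\gamma^{-2}$ in (c) is optimal. Present pairs $(e_0,e_i)$ of orthonormal vectors for $1\le i<\lfloor\gamma^{-2}\rfloor$, each with a label that causes a mistake. A single vector $\gamma\sum_i\pm e_i$ is correct on all of them.

### 5.2 Lower Bounds for the Similarity Loss

All our lower bounds use the following form of the argument in [7].

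**Lemma 6.** *Let $\mathcal E$ be a set of examples such that every permitted index makes a mistake on some member of $\mathcal E$. Suppose a random comparator is correct on each fixed member of $\mathcal E$ with probability at least $1-p$. Then every learner can be forced to make at least $1/p-1$ mistakes on a realizable stream.*

*Proof.* For $\lceil1/p\rceil-1$ rounds, present a member of $\mathcal E$ on which the current index makes a mistake. By a union bound, some comparator is correct on all the presented examples. ∎

This proof also applies to a randomized learner, for every outcome of its coins, if the stream can inspect the current index.

**Theorem 7.** *For every code length $r$,*
$$M_{\rm lin}(\mathbb B)\ge\frac12\exp\Big(\frac c{\gamma^2\,T(\alpha+\ln 2T)}\Big)-1.$$
*This holds in dimension $O(\gamma^{-2})$ with two-bit comparators.*

*Proof.* Let $d=\lfloor1/(32\gamma^2)\rfloor-1$. We may assume $d\ge1$, since otherwise the bound is trivial for small $c$. Represent a point $x$ of the unit ball of $\mathbb R^d$ by $(x,1)/\sqrt2$. Put $q=\lceil8(\alpha+1+\ln2T)/\beta\rceil$. Let $\mathcal E$ consist of

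- the examples $(0,e_i,-1)$ for $1\le i\le d$;
- the examples $(0,x,1)$ with $\|x\|^2\le\min\{1,2Tq/d\}$.

Suppose a linear index makes no mistake on the first group. Select $q$ bits at random from each model, or all its bits if $q\ge r$. Fix $i$ and a model. At least a fraction $\beta$ of that model's bits separate $e_i$ from $0$. By the Chernoff bound for sampling without replacement, more than $\alpha$ selected bits separate them, except with probability at most $e^{-\beta q/8}\le1/(2T)$. So there is a selection for which at least $d/2$ indices $i$ have this property in all models.

Each selected bit is the sign of an affine function of $x$. Let $\Pi$ be the orthogonal projection onto the span of the linear parts of these functions. Since $\sum_i\|\Pi e_i\|^2\le Tq$, one of the indices just found has $\|\Pi e_i\|^2\le2Tq/d$. All selected bits agree on $e_i$ and $\Pi e_i$. Thus $D(0,\Pi e_i)>\alpha$, which is a mistake in the second group.

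Choose $v$ uniformly from $\{-1,1\}^d$ and take the two comparator vectors $(\pm v,-\frac12)/\sqrt{d+1}$. Their inner products with the representative of $x$ are
$$\big(\pm\langle v,x\rangle-\tfrac12\big)\big/\sqrt{2(d+1)}.$$
The comparator is always correct on the first group. It is correct on $(0,x,1)$ whenever $|\langle v,x\rangle|\le1/4$. By Hoeffding's inequality, this fails with probability at most $2\exp(-d/(64Tq))$. Apply Lemma 6. ∎

The next theorem matches the exponent of Theorem 5(a) up to a constant factor.

**Theorem 8.** *If $\ln N\ge CK$ and $\gamma\le1/(2\ln N)$, there is a domain $X$ with $|X|\le N$ such that $M_{\rm lin}(X)\ge N^{c/K}$ for every code length $r$.*

*Proof.* Put $\kappa=\lceil K\ln(e/\beta)\rceil$, $q=\lfloor\ln N/(2\kappa)\rfloor$ and $d=\kappa q$. By hypothesis, $q$ is at least a large constant. Let $Q=\{-1,1\}^d$, and represent $x\in[-1,1]^d$ by $(x,\sqrt d)/\sqrt{2d}$.

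*The domain.* Call $A\subseteq Q$ *large* if it is the intersection of $Q$ with $K$ open or closed halfspaces and has density at least $e^{-\kappa}$. Let $z$ be the mean of a large set. Jensen's inequality gives
$$e^{\|z\|^2}\le\mathbb E_{x\in A}\,e^{\langle z,x\rangle}\le e^\kappa\,\mathbb E_{x\in Q}\,e^{\langle z,x\rangle}\le e^{\kappa+\|z\|^2/2},$$
so $\|z\|^2\le2\kappa$. (This is the usual level-one inequality.) The average of $q$ independent uniform points of $A$ therefore has expected squared norm at most $2\kappa+d/q=3\kappa$.

It follows that the average $\bar x$ of $q$ independent uniform points of $Q$ satisfies
$$\Pr\big[\bar x\in\operatorname{conv}A,\ \|\bar x\|^2\le6\kappa\big]\ge e^{-\kappa q}/2=e^{-d}/2.$$
There are at most $2^{d^2+1}$ threshold functions on $Q$, and hence at most $2^{K(d^2+1)}$ large sets. Draw $\lceil2e^dK(d^2+1)\rceil$ independent averages and keep those of squared norm at most $6\kappa$. By a union bound, some outcome is a set $Z$ that meets the convex hull of every large set.

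Take $X=\{0\}\cup Q\cup Z$, so that $|X|\le e^{2d}\le N$. Let $\mathcal E$ consist of $(0,x,-1)$ for $x\in Q$ and $(0,x,1)$ for $x\in Z$.

*Every linear index errs.* Suppose an index makes no mistake on the dissimilar examples. Select $\alpha+1$ distinct bits at random from each model. For each $x\in Q$, all $K$ selected bits separate $x$ from $0$ with probability at least
$$\Big[\tbinom{\lceil\beta r\rceil}{\alpha+1}\Big/\tbinom r{\alpha+1}\Big]^T\ge(\beta/e)^K\ge e^{-\kappa}.$$
So for some selection, the points of $Q$ separated from $0$ by all selected bits form a large set $A$. Halfspaces are convex, so every $x\in\operatorname{conv}A$ has $D(0,x)>\alpha$. One such point lies in $Z$.

*The comparator.* Let $\zeta=1/2-b$. Choose $\theta\in\mathbb Z+\frac12$ with $\frac12\zeta\sqrt d+\frac12\le\theta\le\zeta\sqrt d-1$. Take $q$ independent vectors $(v,-\theta/\sqrt d)/\sqrt{2d}$, with $v$ uniform in $Q$. The inner product of such a vector with the representative of $x$ is $(\langle v,x\rangle-\theta)/(2d)$. On $\{0\}\cup Q$ its absolute value is at least $1/(4d)\ge\gamma$.

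For $x\in Q$, the sum $\langle v,x\rangle$ takes at most $\theta+1$ values in $[-\theta,\theta]$, each with probability at most $1/\sqrt d$. By symmetry, it exceeds $\theta$ with probability at least $b+\zeta/2$. So the comparator fails on $(0,x,-1)$ with probability at most $e^{-\zeta^2q/2}$.

For $x\in Z$, the comparator is correct on $(0,x,1)$ if all $q$ vectors satisfy $\langle v,x\rangle\le\theta-\frac12$. This fails with probability at most
$$q\exp\Big(-\frac{\zeta^2d/4}{12\kappa}\Big)=qe^{-\zeta^2q/48}.$$
Lemma 6 gives at least $e^{cq}$ mistakes, and $q\ge\ln N/(4\kappa)$ completes the proof. ∎

**Analysis.** OH and MMOH are deterministic once their initial matrices are drawn. They were run with $\alpha=0$ and $T\le4$ in [1]. For every initialization, Theorem 7 gives a stream of feature vectors on which their loss is $\exp(\Omega(\gamma^{-2}))$, although two projections fit that stream perfectly. Theorem 5(c) shows that one model with $O(\gamma^{-2})$ bits and a proportional radius makes only $O(\gamma^{-2})$ mistakes. The exponential cost thus comes from insisting on a narrow lookup.

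### 5.3 Time and Space Complexity

Entries of generation greater than $\rho^2$ can always be discarded, since the proof of Lemma 4 never tracks them. After $M$ mistakes the pool then has at most $(4M+1)^{\rho^2}$ entries. The index changes only after a mistake. For finite $X$, a faithful index can be found by sampling and checking all pairs. The learner establishes what loss is attainable, but it does not run in time polynomial in $1/\gamma$.

## 6 Multi-Model Hashing with Arbitrary Functions

The models in Lemma 3 are drawn independently. With nonlinear functions they can be coordinated, because different items may use different codes within the same model. In this section $K=T^2(\alpha+1)$.

### 6.1 Coordinated Models

**Lemma 9.** *Let $N$ be admissible for $\delta$. If*
$$r\ge C\ln N\quad\text{and}\quad\delta\le c\,\frac{\alpha+1}{r\ln N}\,N^{-256/K},$$
*then every pool has a $\delta$-faithful index.*

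*Proof.* As in Lemma 3, we may assume $T\le\lceil\ln N\rceil$ and $\delta\le\varepsilon$. Define a pseudometric on $Y$ by
$$\operatorname{dist}(x,y)=\nu\{w:\operatorname{sgn}\langle w,x\rangle\ne\operatorname{sgn}\langle w,y\rangle\},$$
and write $B(y,t)$ for its closed balls. We build an index on $Y$ and give each $x\in X$ the codes of $\hat x$. By (3), it suffices to ensure that $D\le\alpha$ for pairs at distance at most $2\delta$, and that $D\ge\beta r$ for pairs at distance greater than $\beta$.

*Random codes.* We use the random partition of [17]. Choose $\Delta$ uniformly in $[\beta/4,\beta/2]$ and order $Y$ at random. Assign each point to the first center in $Y$ within distance $\Delta$ of it, and give each center an independent random sign. This defines a random bit. Points at distance greater than $\beta$ receive independent uniform signs.

Fix a set $B$ of diameter at most $8\delta$, and list the centers by their distances $d_1\le d_2\le\cdots$ from $B$. Suppose $B$ is split, and let center $j$ be the first one in the random order to reach $B$. Then $d_j\le\Delta<d_j+8\delta$, and center $j$ precedes centers $1,\dots,j-1$. So the bit is nonconstant on $B$ with probability at most
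$$\sum_{j\le N}\frac{32\delta}{\beta j}\le\frac{64\delta\ln N}\beta=:p.$$

A *code* consists of $r$ independent random bits. Call it *good for $B$* if at most $\alpha$ of its bits are nonconstant on $B$, and *bad* otherwise. It is bad with probability at most $\lambda^{\alpha+1}$, where
$$\lambda=\frac{erp}{\alpha+1}\le\frac1{64}N^{-256/K}$$
by the choice of $c$.

We shall draw at most $T^2$ independent codes. If $\operatorname{dist}(x,y)>\beta$, then for any two of these codes $f,f'$, equal or not, $D_H(f(x),f'(y))$ is binomial with parameters $r$ and $1/2$. Since $\beta<1/2$ and $r\ge C\ln N$, with probability at least $3/4$ all these distances are at least $\beta r$. On that event, distant pairs are handled whichever code each point uses in each model.

*Few models.* If $T<8$, use a single code everywhere. Since $N\lambda^{\alpha+1}\le1/4$, with probability at least $3/4$ it is good for every ball $B(y,4\delta)$. This proves the lemma for $T<8$.

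*Many models.* If $T\ge8$, let $8k$ be the largest power of two that is at most $T$, so $k>T/16$. The nonconstant rows of a Hadamard matrix give sets $S_1,\dots,S_k\subseteq\{1,\dots,8k\}$ with
$$|S_g|=4k,\qquad |S_g\setminus S_{g'}|=2k\quad(g\ne g').$$
Draw a code $f_{g,j}$ for each $g\le k$ and $j\in S_g$. The codes with first index $g$ form *row $g$*.

For a fixed $y$, the probability that at least $k^2$ of the $4k^2$ codes are bad for $B(y,4\delta)$ is at most
$$2^{4k^2}\lambda^{k^2(\alpha+1)}\le(16\lambda)^{k^2(\alpha+1)}\le1/(4N).$$
Fix codes for which this happens for no $y$ and for which distant pairs are handled. Every $y$ then has a *home row* $g(y)$ containing at most $k$ codes that are bad for $B(y,4\delta)$.

The point $y$ chooses its codes as follows.

1. In each model $j\in S_{g(y)}$, it uses $f_{g(y),j}$.
2. It goes through the other rows $g$ that contain at most $k$ codes bad for $B(y,2\delta)$. For each, it picks an unassigned model $j\in S_g\setminus S_{g(y)}$ such that $f_{g,j}$ is good for $B(y,2\delta)$, and uses $f_{g,j}$ there. This is possible because there are at least $k$ candidates and fewer than $k$ earlier picks.
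3. In the remaining models, it uses any of the codes.

Let $\operatorname{dist}(x,y)\le2\delta$. If $g(x)=g(y)$, the two points share all codes of that row, and one of these is good for $B(x,4\delta)$. Otherwise, since $B(y,2\delta)\subseteq B(x,4\delta)$, the point $y$ handled row $g(x)$ in step 2. In the model it picked, $x$ and $y$ use the same code, and that code is good for a ball containing both. In either case $D(x,y)\le\alpha$. ∎

**Theorem 10.** *There are deterministic learners using arbitrary indexes that satisfy the following for every stream and every comparator $U$.*

*(a) If $|X|\le N$, $N\ge3$ and $r\ge C\ln N$, then*
$$M\le C\,\frac{r\ln N}{\alpha+1}\,N^{256/K}\big(\gamma^{-2}+L(U)\big).$$

*(b) If $X=\mathbb B$, $r\ge C\gamma^{-2}\ln(1/\gamma)$ and $K\ge C\gamma^{-2}$, then $M\le Cr^3(\gamma^{-2}+L(U))$.*

*Proof.* Combine Lemmas 2, 4 and 9. For (b), take $\delta=r^{-3}$ and $N=r^{128\rho^2}$, as in Theorem 5(b). Then $r\ge C\ln N$ and $N^{256/K}\le\sqrt r$, so the hypotheses of Lemma 9 hold. ∎

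### 6.2 A Lower Bound for Every Hash Architecture

The lower bound is topological. Its main step covers the distributions that have a heavy Hamming ball by open sets with small overlap. The overlap does not depend on the code length.

**Lemma 11.** *There is a finite family of open sets in the simplex of probability distributions on $\{-1,1\}^r$ with these properties:*

*(i) it covers every distribution that gives mass at least $1/T$ to some Hamming ball of radius $\alpha$;*

*(ii) each distribution lies in at most $72T(\alpha+1)$ of the sets;*

*(iii) any two distributions in a common set have support points at Hamming distance at most $72T\alpha$.*

*Proof.* In this proof, $B(a,\ell)$ denotes a Hamming ball. Fix a distribution $P$ and a level $t\in(\frac1{2T},\frac1T)$. Define two sets:

- $H_t$ is the set of centers $a$ with $P(B(a,\alpha))>t$;
- $J_t$ is the set of coordinates $i$ for which some ball of radius $3\alpha$ has mass greater than $t/2$ on each of the two sides $z_i=1$ and $z_i=-1$.

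*Size of $J_t$.* Draw $8T$ independent points from $P$, and join two of them when their distance is at most $6\alpha$. If $i\in J_t$, then with probability at least $1-2e^{-2}>0.72$ the sample hits both sides of a ball witnessing this. In that case coordinate $i$ is nonconstant on a connected component, so it changes along some edge of a spanning forest. At most $8T\cdot6\alpha$ coordinates change along the edges of a spanning forest. Taking expectations,
$$|J_t|\le48T\alpha/0.72\le70T\alpha.\tag{6}$$

*Patterns.* Let $a\in H_t$ and $i\notin J_t$. Exactly one side of $B(a,\alpha)$ in coordinate $i$ has mass greater than $t/2$. These sides define a sign pattern $\pi_t(a)$ on the coordinates outside $J_t$. It is the coordinatewise majority of $P$ on $B(a,\alpha)$. Two balls of radius $\alpha$ with centers within $2\alpha$ lie in a common ball of radius $3\alpha$, so
$$a,a'\in H_t,\quad D_H(a,a')\le2\alpha\quad\Longrightarrow\quad\pi_t(a)=\pi_t(a').\tag{7}$$
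Define the *signature* $\Sigma_t(P)=\big(J_t,\{\pi_t(a):a\in H_t\}\big)$.

*The open sets.* Call $t$ *regular* for $P$ if it differs from all the numbers $P(B(a,\alpha))$ and $2P(B(a,3\alpha)\cap\{z_i=\sigma\})$, where $\sigma=\pm1$. For each signature $\Sigma$ with at least one pattern, let
$$O_\Sigma=\{P:\Sigma_t(P)=\Sigma\text{ for some regular level }t\}.$$
At a regular level, a small change of $P$ preserves regularity, the sets $H_t$ and $J_t$, and the patterns. So $O_\Sigma$ is open. A distribution as in (i) has $H_t\ne\emptyset$ at every level, and all but finitely many levels are regular. This proves (i).

*Overlap.* Suppose the levels $t_1>\dots>t_m$ give distinct signatures of $P$, each with at least one pattern. Both $H_t$ and $J_t$ grow as $t$ decreases. By (6), $J_t$ changes in at most $70T\alpha$ of the steps from $t_l$ to $t_{l+1}$.

In any other step, the old centers keep their patterns, so some center in $H_{t_{l+1}}$ has a new pattern. By (7), it is farther than $2\alpha$ from every center in $H_{t_l}$. Choose one such center for each of these steps, and one center from $H_{t_1}$. Their balls of radius $\alpha$ are disjoint, and each has mass greater than $1/(2T)$. Hence $m\le70T\alpha+2T$, which proves (ii).

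*Nearby supports.* Let $P\in O_\Sigma$. Let $J$ be the coordinate set of $\Sigma$, and let $\pi=\pi_t(a)$ be any of its patterns. Draw $z$ from $P$ conditioned on $B(a,\alpha)$. The coordinatewise majority minimizes expected Hamming distance. So the expected number of coordinates outside $J$ where $z$ differs from $\pi$ is at most $\mathbb E D_H(z,a)\le\alpha$.

Thus every distribution in $O_\Sigma$ has a support point that differs from $\pi$ in at most $\alpha$ coordinates outside $J$. Two such points are at distance at most $2\alpha+|J|\le72T\alpha$. This proves (iii). ∎

The next proof uses the known fact that a cover of the sphere by sets without antipodal pairs has large overlap (see [18]). We include the short argument.

**Lemma 12.** *Let $n=144K$. Let $z\mapsto P_z$ be a continuous map from the sphere $S^n$ to distributions on a finite set $X$. For every index on $X$, there is a $z$ for which one of the following holds:*

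*(i) some $x,y\in\operatorname{supp}P_z$ have $D(x,y)>\alpha$;*

*(ii) some $x\in\operatorname{supp}P_z$ and $y\in\operatorname{supp}P_{-z}$ have $D(x,y)\le72T\alpha$.*

*Proof.* Suppose neither holds for any $z$. Two independent draws from $P_z$ are then always within distance $\alpha$ in some model. Hence there is a model $j$ in which this has probability at least $1/T$. The image of $P_z$ under $h_j$ therefore gives mass at least $1/T$ to a ball of radius $\alpha$.

For each of the $T$ models, pull the sets of Lemma 11 back to $S^n$. This gives a finite open cover $V_1,V_2,\dots$ of $S^n$, in which each point lies in at most $72T^2(\alpha+1)=n/2$ sets. Since (ii) fails, no set contains both $z$ and $-z$.

Let $\phi_l(z)$ be the distance from $z$ to the complement of $V_l$. Choose vectors $v_l\in\mathbb R^n$ such that any $n$ or fewer of them are linearly independent. The map
$$G(z)=\sum_l\big(\phi_l(z)-\phi_l(-z)\big)v_l$$
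is continuous and odd. At each $z$, at least one and at most $n$ of its coefficients are nonzero, so $G(z)\ne0$. This contradicts the Borsuk–Ulam theorem, which says that every continuous odd map $S^n\to\mathbb R^n$ has a zero [19]. ∎

**Theorem 13.** *Suppose $\beta r>72T\alpha$, which is automatic when $\alpha=0$. The following hold with one-bit comparators.*

*(a) If $\ln N\ge CK$ and $\gamma\le1/\ln N$, there is a domain $X$ with $|X|\le N$ and $M_{\rm all}(X)\ge N^{c/K}$.*

*(b) $M_{\rm all}(\mathbb B)\ge2^{1/(12\gamma\sqrt K)-4}-1$.*

*Proof.* Let $n=144K$, let $k\ge2$ be an integer, and put $\Lambda=n2^k$. The items are the sequences $x\in\{-1,1\}^\Lambda$ with at most $n$ sign changes. There are at most $2(e2^k)^n$ of them.

*Realization with a margin.* Split the positions into $n$ blocks of length $2^k$, and consider all dyadic subintervals of these blocks. Let $\mathcal I(x)$ be the set of maximal such intervals on which $x$ is constant. They partition the positions. For each of the $k$ lengths greater than one, $x$ is nonconstant on at most $n$ intervals. Hence $|\mathcal I(x)|\le n(k+1)$.

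Take orthonormal vectors $e_I$ indexed by the intervals, and write $x_I$ for the value of $x$ on $I\in\mathcal I(x)$. For an item $x$ and a position $i$, set
$$\Phi(x)=\frac{\sum_{I\in\mathcal I(x)}x_Ie_I}{\sqrt{n(k+1)}},\qquad u_i=\frac{\sum_{I\ni i}e_I}{\sqrt{k+1}}.$$
Both vectors lie in $\mathbb B$, and $\langle u_i,\Phi(x)\rangle=x_i/((k+1)\sqrt n)$. We identify $x$ with $\Phi(x)$ and assume
$$\gamma\le\frac1{(k+1)\sqrt n}.\tag{8}$$

Let $\mathcal E$ contain $(x,y,1)$ when $x$ and $y$ differ in fewer than $4n$ positions, and $(x,y,-1)$ when they agree in fewer than $4n$ positions. For a uniformly random position $i$, the one-bit comparator $u_i$ fails on a fixed member of $\mathcal E$ with probability at most $4n/\Lambda=2^{2-k}$.

*Every index errs.* We parametrize step functions as Hobby and Rice [20] do. For $z=(z_0,\dots,z_n)\in S^n$, divide $[0,\Lambda]$ into consecutive intervals of lengths $\Lambda z_0^2,\dots,\Lambda z_n^2$. Let $f_z$ equal $\operatorname{sgn}z_j$ on interval $j$. Then $f_{-z}=-f_z$ almost everywhere.

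View each item as a step function on unit cells, and let $\Delta(x,z)$ be the measure of the set where $x\ne f_z$. This is continuous in $z$. Rounding the $n$ breakpoints of $f_z$ to integers gives an item with $\Delta(x,z)\le n$. So
$$P_z(x)\ \propto\ \max\{0,\,2n-\Delta(x,z)\}$$
defines a continuous family of distributions.

Two items in $\operatorname{supp}P_z$ form a similar example of $\mathcal E$. An item in $\operatorname{supp}P_z$ and an item in $\operatorname{supp}P_{-z}$ form a dissimilar one. Since $72T\alpha<\beta r$, both alternatives of Lemma 12 are mistakes. Lemma 6 now gives at least $2^{k-2}-1$ mistakes.

*Choice of $k$.* For (a), take the largest $k$ with $2(e2^k)^n\le N$. Then $(k+1)\sqrt n\le\ln N$, so (8) holds, and $2^{k-2}-1\ge N^{c/K}$. For (b), take $k=\lfloor1/(\gamma\sqrt n)\rfloor-1$. If this is less than $2$, the claim is trivial. ∎

## 7 The Optimal Loss

**Theorem 14.** *Let $(M^*,K)$ be either $(M_{\rm lin},\,T(\alpha+1))$ or $(M_{\rm all},\,T^2(\alpha+1))$.*

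*(a) If $r\ge C\ln N$, $K\le c\ln N$ and $\gamma\le1/(2\ln N)$, then*
$$N^{c/K}\ \le\ \max_{|X|\le N}M^*(X)\ \le\ C\,r\,\gamma^{-2}\ln N\cdot N^{C/K}.$$

*(b) Let $\gamma\to0$ with $C\gamma^{-2}\ln(1/\gamma)\le r\le\gamma^{-O(1)}$. Then $M^*(\mathbb B)$ is polynomial in $1/\gamma$ if $K\ge C\gamma^{-2}$, and superpolynomial if $K=o(\gamma^{-2}/\ln^2(1/\gamma))$.*

*(c) For fixed $T$ and $\alpha$, and $r\ge C\gamma^{-2}$, we have $M_{\rm lin}(\mathbb B)=\exp(\Theta(\gamma^{-2}))$ as $\gamma\to0$.*

*Proof.* The upper bounds are Theorems 5 and 10. The lower bounds are Theorems 7, 8 and 13. Where Theorem 13 is used, its hypothesis holds because $72T\alpha\le72K<\beta r$.

In the superpolynomial case of (b), we have $T\le\gamma^{-2}$. The exponent in Theorem 7 is therefore at least $c/(\gamma^2K\ln(1/\gamma))$, which is $\omega(\ln(1/\gamma))$. The exponent in Theorem 13(b) is also $\omega(\ln(1/\gamma))$. ∎

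## 8 Conclusion & Discussion

In this paper, we have shown that a perfect large-margin hash function does permit a cumulative loss that is independent of the length of the stream. The size of that loss is governed by how widely a query is allowed to search. The exponent falls in inverse proportion to the Hamming radius and to the number of linear models. For nonlinear models it falls with the square of their number.

The results have two limits. The upper bounds use the slack $\beta<b$ and are not computationally efficient. The lower bounds require that the stream can depend on the index in use, as it always can for a deterministic learner.

That dependence is essential. Let $X$ be finite and $r\ge C\ln|X|$. Suppose the learner secretly redraws one model from $\mu$ in every round, conditioned on (2), and updates on every similar pair. Let $p_t$ be the pool mass that does not fit a similar pair in round $t$. The proof of Lemma 4 gives $\sum_tp_t+M_-\le C\gamma^{-2}$ on realizable streams, and the probability of a mistake on that pair is at most $2rp_t$. This learner makes $O(r\gamma^{-2})$ expected mistakes, although it re-encodes the database in every round.

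The constants in the exponents remain open. So does the exact growth of the loss on unrestricted inputs below the threshold, outside the case of Theorem 14(c).

## References

[1] L.-K. Huang, Q. Yang and W.-S. Zheng, "Online hashing," *IEEE Trans. Neural Networks and Learning Systems*, arXiv:1704.01897, 2017.

[2] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz and Y. Singer, "Online passive-aggressive algorithms," *JMLR*, 2006.

[3] M. Norouzi and D. Fleet, "Minimal loss hashing for compact binary codes," *ICML*, 2011.

[4] F. Cakir and S. Sclaroff, "Adaptive hashing for fast similarity search," *ICCV*, 2015.

[5] C. Leng, J. Wu, J. Cheng, X. Bai and H. Lu, "Online sketching hashing," *CVPR*, 2015.

[6] Z. Weng and Y. Zhu, "Online hashing with efficient updating of binary codes," arXiv:1911.12125, 2019.

[7] D. Angluin, "Negative results for equivalence queries," *Machine Learning*, 1990.

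[8] W. Maass and G. Turán, "Algorithms and lower bounds for on-line learning of geometrical concepts," *Machine Learning*, 1994.

[9] S. Hanneke, R. Livni and S. Moran, "Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games," *COLT*, 2021.

[10] N. Littlestone and M. Warmuth, "The weighted majority algorithm," *Information and Computation*, 1994.

[11] P. Auer and P. Long, "Structural results about on-line learning models with and without queries," *Machine Learning*, 1999.

[12] Y. Chen, Z. Tan and H. Xu, "Lower bounds on tree covers," *SIAM J. Computing*, 2026.

[13] Y. Chen, S. Huang, Z. Tan and H. Xu, "Improved lower bounds on tree covers," arXiv:2607.27264, 2026.

[14] A. Petruschka, N. Petruschka and E. Tzalik, "Almost tight bounds for tree covers," arXiv:2611.36129, 2026.

[15] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*, Cambridge University Press, 2014.

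[16] T. Zhang, "Covering number bounds of certain regularized linear function classes," *JMLR*, 2002.

[17] G. Calinescu, H. Karloff and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SODA*, 2001.

[18] Z. Chase, B. Chornomaz, S. Moran and A. Yehudayoff, "Local Borsuk–Ulam, stability, and replicability," *STOC*, 2024.

[19] J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, 2003.

[20] C. Hobby and J. Rice, "A moment problem in $L_1$ approximation," *Proc. Amer. Math. Soc.*, 1965.
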